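\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}

\title{A Sharp Three-Round Dominance Bound for Controlling Agents\\
in Monotone Irreducible Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone games are the main example offered for the stability hypotheses under which policy gradient methods are analysed in stochastic games with long-run average payoffs. We show that monotonicity places an absolute bound on the depth of strategic interaction, for finite games in which every stationary profile induces an irreducible chain. Call a player--state pair a controlling agent if its strategy affects the determinant that normalizes the stationary distribution. We prove that in a monotone game with $n$ players, the controlling agents are solved by $\min\{n,3\}$ rounds of dominance, whatever the numbers of states and actions. Equilibrium actions for these agents can be computed from the transition kernel alone, without reading the rewards. A two-state example shows that $\min\{n,3\}$ rounds of dominance are needed, for every $n$. A second example shows that no number of rounds suffices when monotonicity is replaced by global variational stability. Finally, for almost every kernel on at least three states, monotonicity forces every player with at least three actions to be indifferent among all her policies.
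\end{abstract}

\section{Introduction}

In the stochastic games of Shapley \cite{Shapley}, an action determines both a reward and the law of the next state. Long-run payoffs are therefore nonlinear in the policies, and learning algorithms for matrix games do not carry over directly. One response is to regard a stochastic game as a continuous game on the set of stationary policies, and to impose a condition from the theory of continuous games, such as the monotonicity of Rosen \cite{Rosen}.

Zhang and Mu \cite{ZM} follow this route for long-run average payoffs. They propose a payoff-based policy gradient method and give an asymptotic convergence theorem for games in which all Nash equilibria are globally neutrally stable and one is globally variationally stable. Monotone games are their example of such stability, strictly monotone games are the subject of their corollary, and non-asymptotic guarantees are left open. This raises two questions. How long must an adjustment process in a monotone stochastic game really be? And how large is the class of such games?

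Earlier work mostly treats these conditions as properties of a general vector field. Giannou et al.\ \cite{GLMV} obtain local convergence of policy gradient methods under local stability conditions. Daskalakis, Foster and Golowich \cite{DFG} show that the Minty condition, which is the existence of a globally neutrally stable profile, can fail in a zero-sum ratio game. Under the Minty condition, Anagnostides et al.\ \cite{AFSZ} compute an $\varepsilon$-solution of a Lipschitz variational inequality in time polynomial in the dimension and $\log(1/\varepsilon)$. Leon et al.\ \cite{LSSV} study certificates of monotonicity for polynomial games. Our starting point is instead the classical expression of stationary payoffs as ratios of determinants. For discounted games this expression underlies the value formula of Attia and Oliu-Barton \cite{AO}, and Geng et al.\ \cite{Geng} use its denominator to construct an invariant volume for actor--critic dynamics. We know of no earlier bound on the number of rounds of dominance in monotone stochastic games.

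We call a player--state pair an \emph{agent}, and we call it \emph{controlling} if its strategy affects the common denominator of the payoffs. For almost every kernel on at least two states, every agent with a choice to make is controlling. For irreducible games, our contributions are the following.
\begin{enumerate}
\item In a monotone game, the controlling agents split into $\min\{n,3\}$ layers, such that each agent has a dominant action once the earlier layers are fixed (Theorem \ref{thm:depth}).
\item There are actions for the controlling agents that depend only on the kernel and extend to a Nash equilibrium of \emph{every} monotone game with that kernel. They are found in $\min\{n,3\}$ rounds (Theorem \ref{thm:free}). As a by-product, an exact equilibrium of an explicitly given rational monotone game can be computed in polynomial time.
\item For every $n$, we construct a monotone two-state game that satisfies the hypotheses of \cite{ZM} and needs $\min\{n,3\}$ layers (Theorem \ref{thm:sharp}). We also construct a non-monotone game that satisfies those hypotheses and has no layering at all (Theorem \ref{thm:stable}).
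\item In a strictly monotone game, every player has at most two actions and a strictly dominant policy. For almost every kernel on at least three states, a player with three or more actions cannot affect her own payoff in any monotone game (Theorem \ref{thm:size}).
\end{enumerate}
Our rounds use exact information about the game. The lower bound concerns dominance and greedy improvement, and is not a bound on the number of samples.

Section 2 fixes the model. Section 3 derives the algebraic consequences of monotonicity. Section 4 presents the layers and the algorithm. Section 5 contains the examples and the results on the size of the class, and Section 6 discusses extensions. Proofs are in the appendix.

\section{Problem Setup and Preliminaries}

A game has players $1,\dots,n$, a finite state set $S$, finite action sets $A_i$, a kernel $\mathbb P[s'|s,a]$ and rewards $r_i(s,a)$. A stationary profile $\pi\in\Pi=\prod_i\Delta(A_i)^S$ induces a transition matrix $P_\pi$ and a column vector $R_i^\pi$ of expected one-step rewards. The following assumption is in force throughout.

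\begin{assumption}\label{ass}
$P_\pi$ is irreducible for every $\pi\in\Pi$.
\end{assumption}

The stationary distribution $p_\pi$ is then unique and positive, and the long-run average payoff is $V_i(\pi)=p_\pi R_i^\pi$. A Nash equilibrium is a profile from which no player gains by changing her stationary policy.

An \emph{agent} is a pair $b=(i,s)$. Its strategy is $\pi_b=\pi_i(\cdot|s)$ and its payoff is $V_b=V_i$. We identify actions with vertices of $\Delta(A_i)$. We write $T_b$ for the tangent space of this simplex, and $\partial_\xi$ for the derivative in a direction $\xi\in T_b$. Let $v_b(\pi)$ be the gradient of $V_b$ along $T_b$, and let $v=(v_b)_b$.

\begin{definition}[Monotonicity and stability]
The game is \emph{monotone} if $\langle v(\pi)-v(\pi'),\pi-\pi'\rangle\le0$ for all $\pi,\pi'\in\Pi$. It is \emph{strictly monotone} if the inequality is strict for $\pi\ne\pi'$. A profile $\pi^*$ is \emph{globally neutrally stable} if $\langle v(\pi),\pi-\pi^*\rangle\le0$ for all $\pi$. It is \emph{globally variationally stable} if, in addition, equality occurs only at Nash equilibria $\pi$.
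\end{definition}

By \emph{condition (S)} we mean the hypothesis of \cite[Theorem 5.1]{ZM}: every Nash equilibrium is globally neutrally stable, and at least one is globally variationally stable.

An action $\alpha$ is \emph{greedy} for $b$ at $\pi$ if $\partial_{\alpha-\alpha'}V_b(\pi)\ge0$ for every action $\alpha'$. By the policy gradient theorem \cite[Theorem 3.2]{ZM}, this means that $\alpha$ maximizes the average advantage function. In \emph{simultaneous policy improvement}, all agents switch to greedy actions in each round. If $\alpha$ is greedy at $(\pi_b,\pi_{-b})$ for every $\pi_b$, then $V_b$ is nondecreasing on each segment from $\pi_b$ to $\alpha$, so $\alpha$ is a best response to $\pi_{-b}$.

We use affine coordinates on each simplex, and call the coordinates of one agent a \emph{block}. The set $\Pi^\circ$ of fully mixed profiles is then open. A polynomial is \emph{multi-affine} if it has degree at most one in each block. Its \emph{support} is the set of agents whose blocks occur in it.

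\section{Properties of Monotone Payoff Functions}\label{sec:prop}

Let $\nu$ be the uniform row distribution on $S$, and define
\begin{equation}\label{eq:D}
D(\pi)=\det(I-P_\pi+\mathbf 1\nu).
\end{equation}
With two states $0$ and $1$, this is $P_\pi(1|0)+P_\pi(0|1)$. The next lemma collects standard facts; its second part is also stated in \cite[Theorem 3.6]{ZM}.

\begin{lemma}\label{lem:ratio}
The polynomial $D$ is multi-affine and positive on $\Pi$, and $V_i=N_i/D$ for a multi-affine polynomial $N_i$. A profile $\pi$ is a Nash equilibrium if and only if $\langle v(\pi),\pi'-\pi\rangle\le0$ for all $\pi'\in\Pi$.
\end{lemma}

We write $N_b=N_i$ for $b=(i,s)$.

\begin{definition}[Types of agents]
An agent $b$ is \emph{controlling} if $b\in\supp D$, and \emph{indifferent} if $v_b\equiv0$. It is \emph{active} if it is controlling and not indifferent.
\end{definition}

Whether an agent is controlling depends only on the kernel. For the rest of this section, the game is monotone. Equivalently, the symmetric bilinear form given by
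\[
H(\xi,\eta)=\partial_\xi\partial_\eta(V_b+V_c),\qquad \xi\in T_b,\ \eta\in T_c,
\]
is negative semidefinite at every point of $\Pi$. The first consequence is that active agents always want to increase $D$.

\begin{lemma}[Alignment]\label{lem:align}
Let $\xi\in T_b$.
\begin{enumerate}
\item[(a)] $\partial_\xi V_b\cdot\partial_\xi D\ge0$ on $\Pi$.
\item[(b)] Wherever this product vanishes, $H(\xi,\cdot)=0$.
\item[(c)] If $b$ is active, then $\partial_\xi V_b\equiv0$ if and only if $\partial_\xi D\equiv0$.
\end{enumerate}
\end{lemma}

Reversals of an active agent's preference are thus governed by the factors of $\partial_\xi D$.

\begin{definition}[Switches and dependence]
A \emph{switch} is a triple $\sigma=(b,\xi,f)$ in which $b$ is active, $\xi\in T_b$, $\partial_\xi D\not\equiv0$, and $f$ is an irreducible real factor of $\partial_\xi D$ with a zero in $\Pi^\circ$. We write $b\to c$ if $c\in\supp f$ for some switch $(b,\xi,f)$, and we call $\xi$ a \emph{witness} of $b\to c$.
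\end{definition}

For a switch $\sigma=(b,\xi,f)$, let $K_\sigma$ be the field of rational functions $h$ that involve no block of $\supp f$ and satisfy $\partial_\xi h=0$. Define the $K_\sigma$-vector space
\[
L_\sigma=K_\sigma D+K_\sigma f .
\]
The following lemma says that, modulo $L_\sigma$, an agent's interests are opposite to those of every agent on which its switch depends.

\begin{lemma}[Opposed interests]\label{lem:switch}
Let $\sigma=(b,\xi,f)$ be a switch and let $c\in\supp f$. Then
\begin{enumerate}
\item[(a)] $f$ divides $\partial_\xi N_b$ and $\partial_\xi N_c$;
\item[(b)] $N_b+N_c\in L_\sigma$;
\item[(c)] $N_b\notin L_\sigma$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:arrow}
Let $b$ be active. A direction $\xi\in T_b$ witnesses $b\to c$ if and only if
\begin{equation}\label{eq:witness}
\partial_\xi D(\pi)=0\ne\partial_\eta\partial_\xi D(\pi)
\quad\text{for some }\pi\in\Pi^\circ,\ \eta\in T_c .
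\end{equation}
The witnesses form an open subset of $T_b$. If $b\to c$, then $c$ is active and belongs to a different player than $b$.
\end{lemma}

Consecutive switches are necessarily nested.

\begin{lemma}[Nesting]\label{lem:nest}
Let $\sigma=(b,\xi,f)$ and $\sigma'=(c,\eta,f')$ be switches with $\partial_\eta f\not\equiv0$. Then $f'$ divides $\partial_\eta f$. In particular, $\{c\}\cup\supp f'\subseteq\supp f$ and $K_\sigma\subseteq K_{\sigma'}$.
\end{lemma}

Hence any two agents on a chain of dependence have opposed interests, modulo one of the spaces $L_\sigma$. This is impossible for four agents.

\begin{theorem}[Length of chains]\label{thm:chain}
In a monotone game with $n$ players, every walk $b_1\to b_2\to\dots\to b_k$ has $k\le\min\{n,3\}$.
\end{theorem}

\section{The Three-Round Framework}\label{sec:frame}

From now on, $m=\min\{n,3\}$.

\subsection{Layers of dominance}

\begin{definition}[Depth]
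A \emph{layering} is an ordered partition $B_1,\dots,B_k$ of the controlling agents, with empty parts allowed, that has the following property. For each $b\in B_j$ and each choice of strategies for $B_1\cup\dots\cup B_{j-1}$, a single action is greedy for $b$ at all profiles extending that choice. The \emph{depth} of the game is the least such $k$, and is infinite if there is no layering.
\end{definition}

The action in this definition is dominant, with ties allowed. It is a best response whatever the remaining agents do, including the non-controlling agents and the remaining agents of the same player.

We now name these actions. Let $\bar\pi$ be the uniform profile and put $\pi^\varepsilon=(1-\varepsilon)\pi+\varepsilon\bar\pi$. Let $G_b(\pi)$ be the first action $\alpha$, in a fixed order, that maximizes $D(\alpha,\pi^\varepsilon_{-b})$ for all sufficiently small $\varepsilon>0$. It exists because finitely many polynomials in $\varepsilon$ are being compared. The map $G=(G_b)_b$ does not involve the rewards.

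\begin{theorem}[Depth bound]\label{thm:depth}
A monotone game has depth at most $m$. More precisely, it has a layering $B_1,\dots,B_m$ such that, for $b\in B_j$ and $\pi\in\Pi$, the action $G_b(\pi)$ is greedy for $b$ at every profile that agrees with $\pi$ on $B_1\cup\dots\cup B_{j-1}$.
\end{theorem}

\subsection{A reward-free algorithm}

The layers need not be known in advance, since all agents can be updated together.

\begin{algorithm}[H]
\caption{Reward-free selection of the controlling actions}\label{alg}
\begin{algorithmic}
\REQUIRE kernel $\mathbb P$, initial profile $\pi^0$
\FOR{$k=1,\dots,m$}
\STATE $\pi^k=G(\pi^{k-1})$
\ENDFOR
\RETURN $a^*_b=\pi^m_b$ for every controlling agent $b$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Fix a kernel and let $a^*$ be an output of Algorithm \ref{alg}. Every monotone game with this kernel has the following properties.
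\begin{enumerate}
\item[(a)] In the layering of Theorem \ref{thm:depth}, $a_b^*$ is greedy for $b$ whenever the earlier layers play $a^*$.
\item[(b)] Some Nash equilibrium has all controlling agents playing $a^*$.
\item[(c)] Run simultaneous policy improvement from any profile. If the controlling agents meet no ties, then they play $a^*$ from round $m$ onward.
\end{enumerate}
\end{theorem}

The non-controlling agents can be handled by a standard linear program, as in zero-sum polymatrix games \cite{CCDP}. For this class, the approximate solution of \cite{AFSZ} can therefore be made exact.

\begin{corollary}\label{cor:exact}
A monotone game given by explicit tables of rational rewards and transition probabilities has a rational stationary Nash equilibrium that is computable in deterministic polynomial time.
\end{corollary}

\section{Lower Bounds and Further Results}\label{sec:lower}

We first show that the third round cannot be removed. Lemmas \ref{lem:switch} and \ref{lem:nest} indicate how an example must be built.

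\begin{example}\label{ex:sharp}
There are three players and two states, $0$ and $1$. Fix a small $\varepsilon>0$. In state $0$ the players choose, respectively,
\[
x\in\{-\varepsilon,1\},\qquad y\in\{-\varepsilon,\varepsilon\},\qquad z\in\{-\varepsilon,\varepsilon\}.
\]
Put
\[
f=1-x+11xy,\qquad E=1+x+xy+zf,\qquad
(\rho_1,\rho_2,\rho_3)=(3x-f,\ 3x+f,\ -3x-f).
\]
Player $i$ receives $2\rho_i$, and the game moves to state $1$ with probability $E/4-1/8$. In state $1$ the actions have no effect: all rewards are zero, and the game returns to state $0$ with probability $1/8$.
\end{example}

Player 1 always prefers $x=1$. The preference of player 2 is given by the sign of $x$. The preference of player 3 is given by the sign of $f$, which equals $11y$ when $x=1$. The main point to verify is that the game is monotone.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $n\ge1$ there is a monotone $n$-player game of depth exactly $m$ that satisfies condition (S). It has two states, two actions per player, and transition probabilities at least $1/10$. From a suitable deterministic profile, both simultaneous policy improvement and the iteration of $G$ first reach a Nash equilibrium in round $m$.
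\end{theorem}

The depth bound does not extend to all the games considered in \cite{ZM}.

\begin{theorem}\label{thm:stable}
There is a game of infinite depth that satisfies condition (S). It has four players, two states, two actions per player, positive transition probabilities, and a common payoff that is concave in each player's policy. Simultaneous policy improvement can cycle in it forever, with no ties for the controlling agents.
\end{theorem}

Both games have positive kernels, so they also satisfy the mixing and mismatch assumptions of \cite{ZM}. We close with the size of the monotone class. Part (a) below describes the games of \cite[Corollary 5.2]{ZM}.

\begin{theorem}\label{thm:size}
Fix the players, states and action sets.
\begin{enumerate}
\item[(a)] In a strictly monotone game, every player has at most two actions and a strictly dominant deterministic policy. The equilibrium is the unique maximizer of $D$.
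\item[(b)] If $|S|\ge2$, then for Lebesgue-almost every kernel, every agent with at least two actions is controlling. One deterministic profile is then an equilibrium of all monotone games with that kernel.
\item[(c)] If $|S|\ge3$, then almost every kernel has the following property. For all rewards that make the game monotone, $V_i$ is independent of $\pi_i$ for each player $i$ with $|A_i|\ge3$.
\end{enumerate}
\end{theorem}

\section{Discussion}

In a monotone irreducible game, the decisions that affect $D$ need no long adjustment process. The kernel supplies equilibrium actions for them in $\min\{n,3\}$ rounds of dominance, and this number is optimal. Condition (S) allows much richer behaviour, so monotone games are a poor guide to the difficulty of learning under that condition.

The proof of Theorem \ref{thm:depth} uses only that the payoffs are ratios of multi-affine polynomials with a common positive denominator. The theorem therefore also holds for discounted payoffs with a common discount factor $\gamma$ and a fixed initial distribution, with $D=\det(I-\gamma P_\pi)$. Rosen's weighted monotonicity is covered by rescaling each player's rewards. We do not know whether a bound survives when the players have different discount factors. We have also not determined the optimal number of samples needed under payoff-based feedback.

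\appendix

\section{Proof of Section \ref{sec:prop}}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
Let $d_s$ be the principal minor of $I-P_\pi$ with row and column $s$ deleted. By irreducibility, the corresponding submatrix of $P_\pi$ has spectral radius less than one, so $d_s>0$. The right and left kernels of $I-P_\pi$ are spanned by $\mathbf 1$ and $p_\pi$. Hence $\adj(I-P_\pi)=(\sum_s d_s)\mathbf 1p_\pi$. The matrix determinant lemma gives $D=\sum_s d_s>0$, and $p_\pi(s)=d_s/D$.

Row $s$ of $P_\pi$ and the entry $R_i^\pi(s)$ are multi-affine and involve only the agents at $s$, while $d_s$ involves none of these agents. Thus $D$ and $N_i=\sum_s d_sR_i^\pi(s)$ are multi-affine.

The first-order condition is clearly necessary for equilibrium. For sufficiency, choose $h$ with $(I-P_\pi)h=R_i^\pi-V_i(\pi)\mathbf 1$, which is possible because $p_\pi$ annihilates the right side. For $\pi'=(\pi_i',\pi_{-i})$,
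\[
V_i(\pi')-V_i(\pi)=p_{\pi'}\big[R_i^{\pi'}-R_i^\pi+(P_{\pi'}-P_\pi)h\big].
\]
Entry $s$ of the bracket is linear in $\pi'_b-\pi_b$, where $b=(i,s)$. Letting $\pi'\to\pi$ identifies it as $\langle v_b(\pi),\pi'_b-\pi_b\rangle/p_\pi(s)$. Under the first-order condition, every entry is nonpositive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:align}]
Since $\partial_\xi^2D=0$ and $\partial_\xi^2(DV_b)=0$, we have
\begin{equation}\label{eq:diag}
H(\xi,\xi)=2\partial_\xi^2V_b=-4\,\partial_\xi V_b\,\partial_\xi D/D .
\end{equation}
This proves (a). Part (b) follows from the Cauchy--Schwarz inequality for $-H$. If $b$ is active, the linear forms $\xi\mapsto\partial_\xi V_b$ and $\xi\mapsto\partial_\xi D$ are both nonzero on a dense open set of profiles. Two nonzero linear forms with nonnegative product are positive multiples of each other, which gives (c).
\end{proof}

We shall also use the following identity, familiar from the theory of Killing vector fields. For $\xi\in T_b$, $\eta\in T_c$ and $\zeta\in T_d$, expanding the right side shows that
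\begin{equation}\label{eq:killing}
2\,\partial_\xi\partial_\eta\partial_\zeta V_b
=\partial_\zeta H(\xi,\eta)+\partial_\eta H(\xi,\zeta)-\partial_\xi H(\eta,\zeta).
\end{equation}
Write $\mathcal Z(f)=\{\pi\in\Pi^\circ:f(\pi)=0\}$. We record three elementary facts.

\begin{lemma}\label{lem:poly}
Let $f$ be a nonzero multi-affine polynomial.
\begin{enumerate}
\item[(a)] In any factorization of $f$, the factors are multi-affine and have disjoint supports.
\item[(b)] $f$ takes both signs in every neighbourhood of each of its zeros.
\item[(c)] If $f$ is irreducible and $\mathcal Z(f)\ne\emptyset$, then $f$ divides every polynomial that vanishes on $\mathcal Z(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Degrees in a block add under multiplication, which gives (a). The mean of $f$ over an axis-parallel cube is its value at the centre, which gives (b).

For (c), take a cube in $\Pi^\circ$ on which $f$ takes both signs. Move from a generic positive point to a generic negative point one coordinate at a time. Then $f$ changes sign along some coordinate $t$. Write $f=f_1t+f_0$. For a nonempty open set of values of the other coordinates, $t=-f_0/f_1$ gives a point of $\mathcal Z(f)$. Suppose that $F$ vanishes on $\mathcal Z(f)$. Division in $t$ gives $f_1^kF=fQ+R$ with $R$ free of $t$. The polynomial $R$ vanishes on an open set, so $R=0$. As $f$ is irreducible and does not divide $f_1$, it divides $F$.
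\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
Write $\partial_\xi D=fg$. Neither factor involves $b$, and their supports are disjoint. Also $f\nmid D$, since $D>0$ on $\Pi$. Put
\[
W=D^2\partial_\xi V_b=D\,\partial_\xi N_b-N_bfg .
\]
By Lemma \ref{lem:align}(a), $Wfg\ge0$ on $\Pi$. By Lemma \ref{lem:poly}(b), $Wg$ vanishes on $\mathcal Z(f)$. Hence $f\mid W$, and so $f\mid\partial_\xi N_b$.

Next let $M=N_b+N_c$ and $\Omega=D\,\partial_\xi M-Mfg$. Then $\partial_\xi(M/D)=\Omega/D^2$ and $\partial_\xi\Omega=0$. Choose $\eta\in T_c$ with $\partial_\eta f\not\equiv0$. By Lemma \ref{lem:align}(b), $\partial_\eta(\Omega/D^2)=H(\xi,\eta)$ vanishes on $\mathcal Z(f)$. Therefore
\begin{equation}\label{eq:div}
f\mid D\,\partial_\eta\Omega-2\Omega\,\partial_\eta D .
\end{equation}
Since $\partial_\xi f=0$, we may apply $\partial_\xi$ and obtain
\[
f\mid fg\,\partial_\eta\Omega-2\Omega\,g\,\partial_\eta f .
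\]
The polynomial $f$ divides neither $g$ nor $\partial_\eta f$, so $f\mid\Omega$. It follows that $f\mid\partial_\xi M$, which completes (a).

Now \eqref{eq:div} gives $f\mid\partial_\eta\Omega$. Together with $f\mid\Omega$ and $f\nmid\partial_\eta f$, this yields $f^2\mid\Omega$. Write $\partial_\xi M=fg_1$. By Lemma \ref{lem:poly}(a), both $g$ and $g_1$ lie in $K_\sigma$. Since $\Omega=f(g_1D-gM)$, there is a polynomial $h$ with
\[
g_1D-gM=fh .
\]
The left side has degree at most one in each block of $\supp f$, and it is annihilated by $\partial_\xi$. Thus $h\in K_\sigma$, and $M=(g_1/g)D-(h/g)f\in L_\sigma$. This is (b).

Finally, suppose that $N_b=\lambda D+hf$ with $\lambda,h\in K_\sigma$. Then
\[
\partial_\xi V_b\,\partial_\xi D=-hg^2f^3/D^2 ,
\]
and $h\not\equiv0$ by Lemma \ref{lem:align}(c). Fix the blocks outside $\supp f$ at interior values where $hg^2$ is defined and nonzero. As the other blocks vary, the right side takes both signs. This contradicts Lemma \ref{lem:align}(a) and proves (c).
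\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:arrow}]
Let $(b,\xi,f)$ be a switch with $c\in\supp f$, and write $\partial_\xi D=fg$. Choose $\eta\in T_c$ with $\partial_\eta f\not\equiv0$. By Lemma \ref{lem:poly}(c), some $\pi\in\mathcal Z(f)$ has $g\,\partial_\eta f\ne0$, and this is \eqref{eq:witness}. Conversely, under \eqref{eq:witness} some irreducible factor $f$ of $\partial_\xi D$ vanishes at $\pi$. The product rule gives $\partial_\eta f(\pi)\ne0$, so $c\in\supp f$. By the implicit function theorem, \eqref{eq:witness} persists when $\xi$ is perturbed and $\pi$ is moved along $\eta$.

Suppose that $b\to c$, with $\xi,f,\eta,\pi$ as above. If $b$ and $c$ belonged to the same player, then $N_b=N_c$, and parts (b) and (c) of Lemma \ref{lem:switch} would conflict. By \eqref{eq:witness}, $c$ is controlling.

If $c$ were indifferent, Lemma \ref{lem:align}(b) would give $\partial_\eta\partial_\xi V_b=H(\eta,\xi)\equiv0$. By Lemma \ref{lem:switch}(a), $\partial_\xi V_b$ vanishes on $\mathcal Z(f)$, and $\eta$ is transversal to $\mathcal Z(f)$ at $\pi$. So $\partial_\xi V_b$ would vanish near $\pi$, and hence identically. This contradicts Lemma \ref{lem:align}(c).
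\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nest}]
Write $\partial_\xi D=fg$. Since $c\in\supp f$, we have
\[
\partial_\xi\partial_\eta D=g\,\partial_\eta f\not\equiv0 .
\]

\emph{Step 1: $b\notin\supp f'$.} Suppose the contrary, and let $N$ be either $N_b$ or $N_c$. By Lemma \ref{lem:switch}(a), $f\mid\partial_\xi N$ and $f'\mid\partial_\eta N$. By Lemma \ref{lem:poly}(a), the ratios
\[
\mu=\partial_\xi N/\partial_\xi D,\qquad \mu'=\partial_\eta N/\partial_\eta D
\]
involve neither $b$ nor $c$. Hence $\mu\,\partial_\xi\partial_\eta D=\partial_\xi\partial_\eta N=\mu'\,\partial_\xi\partial_\eta D$, and so $\mu=\mu'$. We can therefore write
\[
N_b=\mu_bD+q_b,\qquad N_c=\mu_cD+q_c,
\]
where $\mu_b,\mu_c,q_b,q_c$ are rational functions annihilated by both $\partial_\xi$ and $\partial_\eta$. Now
\[
\partial_\xi V_b\,\partial_\xi D=-q_b(\partial_\xi D/D)^2,\qquad
\partial_\eta V_c\,\partial_\eta D=-q_c(\partial_\eta D/D)^2 .
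\]
By Lemma \ref{lem:align}(a) and (c), $q_b<0$ and $q_c<0$ on a dense open subset of $\Pi$.

On the other hand, $N_b+N_c=\lambda D+hf$ with $\lambda,h\in K_\sigma$. Applying $\partial_\xi$ gives $\lambda=\mu_b+\mu_c$, so $q_b+q_c=hf$. Applying $\partial_\eta$ gives $h\,\partial_\eta f=0$. Thus $q_b+q_c=0$, a contradiction.

\emph{Step 2: $f'\nmid g$.} Suppose that $g=f'g_2$. Then $(b,\xi,f')$ is also a switch, and $f,f',g_2$ have disjoint supports. By Lemma \ref{lem:switch}(a), $\partial_\xi N_b=ff'g_3$, where $g_3$ involves no block of $\supp(ff')$. Hence
\[
\partial_\xi V_b=ff'w/D^2,\qquad w=g_3D-g_2N_b .
\]
By Lemma \ref{lem:align} and continuity, $w\not\equiv0$ and $wg_2\ge0$ on $\Pi$. Fix the blocks outside $\supp(ff')$ at interior values for which $g_2\ne0$ and $w$ is not identically zero. In the remaining blocks, $w$ is multi-affine and does not change sign. By Lemma \ref{lem:poly}(b), it has no interior zero.

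Choose $d\in\supp f'$ and $\zeta\in T_d$ with $\partial_\zeta f'\not\equiv0$. The supports of $f$ and $f'$ are disjoint, so Lemma \ref{lem:poly}(c) lets us complete the fixed blocks to a point $\pi\in\Pi^\circ$ at which $f=f'=0$ and $\partial_\eta f\,\partial_\zeta f'\ne0$. At this point,
\[
\partial_\eta\partial_\zeta\partial_\xi V_b=\partial_\eta f\,\partial_\zeta f'\,w/D^2\ne0 .
\]
We now apply Lemma \ref{lem:align}(b) on three lines through $\pi$.
\begin{itemize}
\item In direction $\zeta$, $f$ stays zero. So $\partial_\xi D=0$ and $H(\xi,\eta)=0$.
\item In direction $\eta$, $f'$ stays zero. So $\partial_\xi D=0$ and $H(\xi,\zeta)=0$.
\item In direction $\xi$, $f'$ stays zero. So $\partial_\eta D=0$ and $H(\eta,\zeta)=0$.
\end{itemize}
The right side of \eqref{eq:killing} therefore vanishes at $\pi$, a contradiction.

\emph{Conclusion.} By Step 1, $\partial_\xi f'=0$, so $f'$ divides $\partial_\xi\partial_\eta D=g\,\partial_\eta f$. By Step 2, it divides $\partial_\eta f$. Thus $\{c\}\cup\supp f'\subseteq\supp f$. An element of $K_\sigma$ involves none of these blocks, so it lies in $K_{\sigma'}$.
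\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
We choose switches $\sigma_j=(b_j,\xi_j,f_j)$ with $b_{j+1}\in\supp f_j$, successively for $j=1,\dots,k-1$. The directions $\eta\in T_{b_{j+1}}$ with $\partial_\eta f_j\equiv0$ form a proper subspace, while the witnesses of an arrow form a nonempty open set. So we can arrange that $\partial_{\xi_{j+1}}f_j\not\equiv0$ for $j\le k-2$.

Write $K_j=K_{\sigma_j}$, $L_j=L_{\sigma_j}$ and $M_j=N_{b_j}$. Lemma \ref{lem:nest} gives $K_1\subseteq K_2\subseteq\cdots$, and $b_l\in\supp f_j$ whenever $j<l$. By Lemma \ref{lem:arrow}, the agents $b_1,\dots,b_k$ belong to distinct players, so $k\le n$. By Lemma \ref{lem:switch},
\begin{equation}\label{eq:opposed}
M_j+M_l\in L_j\quad\text{and}\quad M_j\notin L_j\qquad(j<l\le k).
\end{equation}

Suppose that $k\ge4$. Taking differences in \eqref{eq:opposed}, we get
\[
M_2-M_3\in L_1,\qquad M_3-M_4\in L_1\cap L_2 .
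\]
Write $M_3-M_4=\lambda D+hf_1$ with $\lambda,h\in K_1$.

If $h=0$, then $M_3-M_4\in K_1D\subseteq L_3$. Adding $M_3+M_4\in L_3$ gives $M_3\in L_3$.

If $h\ne0$, then $f_1=(M_3-M_4-\lambda D)/h\in L_2$, so $L_1\subseteq L_2$. Hence $M_2-M_3\in L_2$, and adding $M_2+M_3\in L_2$ gives $M_2\in L_2$.

Both cases contradict \eqref{eq:opposed}.
\end{proof}

\section{Proof of Section \ref{sec:frame}}

For an active agent $b$, let $O_b=\{c:b\to c\}$.

\begin{lemma}\label{lem:G}
Let $b$ be an active agent in a monotone game. Then $G_b(\pi)$ depends only on the strategies of $O_b$. It is greedy for $b$ at every profile that agrees with $\pi$ on $O_b$.
\end{lemma}

\begin{proof}
Let $\xi\in T_b$, and let $\pi,\pi'\in\Pi^\circ$ agree on $O_b$. We claim that $\partial_\xi D$ has the same sign (positive, zero or negative) at $\pi$ and $\pi'$, and that
\begin{equation}\label{eq:transfer}
\partial_\xi D(\pi)\ge0\ \Longrightarrow\ \partial_\xi V_b(\pi')\ge0 .
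\end{equation}
If $\partial_\xi D\equiv0$, this follows from Lemma \ref{lem:align}(c). Otherwise, each irreducible factor of $\partial_\xi D$ either has a constant nonzero sign on $\Pi^\circ$, or defines a switch and has support in $O_b$. This proves the statement about signs. If $\partial_\xi D(\pi')>0$, then \eqref{eq:transfer} follows from Lemma \ref{lem:align}(a). If $\partial_\xi D(\pi')=0$, then the factor $f$ of some switch vanishes at $\pi'$. By Lemma \ref{lem:switch}(a), $f$ divides $D^2\partial_\xi V_b$, so $\partial_\xi V_b(\pi')=0$.

Now let $\pi,\pi'\in\Pi$ agree on $O_b$, and apply the claim to $\pi^\varepsilon$ and $(\pi')^\varepsilon$. Since
\[
D(\alpha,\pi^\varepsilon_{-b})-D(\alpha',\pi^\varepsilon_{-b})=\partial_{\alpha-\alpha'}D(\pi^\varepsilon),
\]
we obtain $G_b(\pi)=G_b(\pi')$. For $\alpha=G_b(\pi)$ and small $\varepsilon$, \eqref{eq:transfer} gives $\partial_{\alpha-\alpha'}V_b((\pi')^\varepsilon)\ge0$ for all $\alpha'$. Let $\varepsilon\to0$.
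\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Put an active agent in $B_j$ if the longest walk starting from it has $j$ vertices. By Theorem \ref{thm:chain}, $j\le m$. Put the indifferent controlling agents in $B_1$; all their actions are always greedy. If $b\in B_j$ is active, then by Lemma \ref{lem:arrow} the set $O_b$ consists of active agents of earlier layers. Lemma \ref{lem:G} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
(a) Only active agents need an argument. Let $b\in B_j$ be active. By Lemma \ref{lem:G} and induction on $j$, the action $\pi_b^k$ is the same for all $k$ with $j\le k\le m$. In particular, $\pi^{m-1}$ agrees with $a^*$ on $O_b$. Since $a_b^*=G_b(\pi^{m-1})$, Lemma \ref{lem:G} gives the claim.

(b) Let $F$ be the face of $\Pi$ on which the controlling agents play $a^*$. By Brouwer's theorem, the map $\pi\mapsto\mathrm{proj}_F(\pi+v(\pi))$ has a fixed point in $F$. It satisfies
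\begin{equation}\label{eq:face}
\langle v(\pi),\pi'-\pi\rangle\le0\qquad\text{for all }\pi'\in F .
\end{equation}
This is the first-order condition for the non-controlling agents. For the controlling agents, that condition holds by (a). So every solution of \eqref{eq:face} in $F$ is an equilibrium, by Lemma \ref{lem:ratio}.

(c) By (a), the absence of ties and induction on $j$, the agents of $B_j$ play $a^*$ from round $j$ onward.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Start Algorithm \ref{alg} at $\bar\pi$. Each $D(\alpha,\pi^\varepsilon_{-b})$ is a polynomial in $\varepsilon$ of degree at most $n|S|$, which can be found by interpolation. Comparing coefficients from the lowest degree upward evaluates $G$ in polynomial time.

An agent $b=(i,s)$ is controlling exactly when some $\partial_{\alpha-\alpha'}D$ is nonzero at a deterministic profile. By \eqref{eq:D}, this means that one can choose linearly independent vectors, one for each state, as follows. For $s'\ne s$, the vector has the form $e_{s'}-\mathbb P[\cdot|s',a]+\nu$, where $e_{s'}$ is a unit row vector. For $s$, it has the form $\mathbb P[\cdot|s,\alpha,a_{-i}]-\mathbb P[\cdot|s,\alpha',a_{-i}]$. This asks for a common independent set of size $|S|$ in a linear matroid and a partition matroid, which is decidable in polynomial time \cite{Edmonds}.

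It remains to solve \eqref{eq:face}. For a non-controlling agent $b$ and $\xi\in T_b$, Lemma \ref{lem:align}(b) gives $H(\xi,\cdot)\equiv0$. By \eqref{eq:killing}, the field of these agents on $F$ is affine. In coordinates $u$ on $F$, it equals $\Gamma u+\beta$ with $\Gamma$ skew-symmetric. The rational data $\Gamma,\beta$ are obtained from polynomially many evaluations of $v$. As $\langle\Gamma u,u\rangle=0$, condition \eqref{eq:face} is equivalent to the linear system
\[
u\in F,\qquad
t_b\ge\langle(\Gamma u+\beta)_b,\alpha\rangle\ \text{ for all $b$ and all actions $\alpha$ of $b$},\qquad
\sum_bt_b\le\langle\beta,u\rangle ,
\]
where $b$ ranges over the non-controlling agents. The system is feasible by the preceding proof, and linear programming finds a rational solution.
\end{proof}

\section{Proof of Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We first take $n=3$ and the game of Example \ref{ex:sharp}. All its data are multi-affine in $(x,y,z)$. A stationary profile therefore matters only through the means of the actions in state $0$, which we again denote by
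\[
(x,y,z)\in X_\varepsilon=[-\varepsilon,1]\times[-\varepsilon,\varepsilon]^2 .
\]
For small $\varepsilon$ we have $0.9\le E\le2.1$ on $X_\varepsilon$, so all transition probabilities are at least $1/10$. Moreover $D=E/4$, $p_\pi(0)=1/(2E)$ and $V_i=\rho_i/E$. The controlling agents are the three agents at state $0$.

\emph{Gradients.} Direct differentiation gives
\[
E_x=1+y-z+11yz,\qquad E_y=x(1+11z),\qquad E_z=f,
\]
and
\begin{equation}\label{eq:signs}
E^2\partial_xV_1=w_1,\qquad E^2\partial_yV_2=x\,w_2,\qquad E^2\partial_zV_3=f\,w_3,
\end{equation}
where
\[
w_1=5-10y+3z,\qquad w_2=10+9x-33xz,\qquad w_3=1+2x+11xy .
\]
For small $\varepsilon$, the functions $w_1,w_2,w_3$, $E_x$ and $1+11z$ are positive on $X_\varepsilon$.

\emph{Monotonicity.} The diagonal entries of $H$ are given by the identity \eqref{eq:diag}, which does not use monotonicity. For the other entries, note that
\[
V_1+V_2=6x/E,\qquad V_1+V_3=-2f/E,\qquad V_2+V_3=0,
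\]
and that
\[
\partial_y\frac xE=-(1+11z)\frac{x^2}{E^2},\qquad
\partial_x\frac xE=\frac{1+z}{E^2},\qquad
\partial_z\frac fE=-\frac{f^2}{E^2},\qquad
\partial_x\frac fE=\frac{10y-2}{E^2}.
\]
It follows that $H=-4E^{-3}JCJ$, where $J=\mathrm{diag}(1,x,f)$ and
\[
C=\begin{pmatrix}
w_1E_x&3(1+z)(1+11z)&2-10y\\
3(1+z)(1+11z)&w_2(1+11z)&0\\
2-10y&0&w_3
\end{pmatrix}.
\]
On the segment $x\in[0,1]$, $y=z=0$, this matrix is
\[
\begin{pmatrix}5&3&2\\3&10+9x&0\\2&0&1+2x\end{pmatrix}.
\]
Its lower right block is positive definite, and the Schur complement of that block is
\[
5-\frac9{10+9x}-\frac4{1+2x}\ge\frac1{10}.
\]
By compactness, $C$ is positive definite on $X_\varepsilon$ for all small $\varepsilon$. So $H$ is negative semidefinite, and the game is monotone.

\emph{Condition (S).} By \eqref{eq:signs}, the equilibria are exactly the profiles with $(x,y,z)=(1,\varepsilon,\varepsilon)$, and all three derivatives are positive there. For any equilibrium $\pi^*$, monotonicity gives
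\[
\langle v(\pi),\pi-\pi^*\rangle\le\langle v(\pi^*),\pi-\pi^*\rangle\le0 .
\]
The last inequality is strict unless $\pi$ is an equilibrium.

\emph{Depth.} The greedy action of player 2 changes with the sign of $x$, whatever $z$ is. So in any layering her agent comes strictly after that of player 1. When $x=1$, the greedy action of player 3 changes with the sign of $y$. So her agent comes strictly after that of player 2. The depth is therefore three.

By \eqref{eq:signs} and the signs of $E_x,E_y,E_z$, both simultaneous policy improvement and the iteration of $G$ produce the sequence
\[
(-\varepsilon,-\varepsilon,-\varepsilon),\quad(1,-\varepsilon,\varepsilon),\quad
(1,\varepsilon,-\varepsilon),\quad(1,\varepsilon,\varepsilon).
\]

\emph{Other values of $n$.} For $n=2$, remove player 3 and set $z=0$. For $n=1$, also remove player 2 and set $y=0$. The new form $H$ is a principal submatrix of the old one, and the same arguments apply. For $n>3$, add players who receive zero reward and whose actions have no effect.
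\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Each player has actions $0$ and $1$. Identify a joint action with the set $U\subseteq\{1,2,3,4\}$ of players who choose $1$. Let $g(U)=|U|$, except that $g(\{1,2\})=g(\{3,4\})=4$, and extend $g$ multi-affinely to $x\in[0,1]^4$.

In state $0$, every player receives $-1$ and the game moves to state $1$ with probability $(5-g)/8$. In state $1$, the rewards are zero and the game moves to state $0$ with probability $1/8$. If $x$ is the profile in state $0$, then $D=(6-g(x))/8$ and
\[
V_i=-\frac1{6-g(x)} .
\]
This is concave in each $x_i$. If $\pi^*$ has $x=0$, then
\[
\langle v(\pi),\pi-\pi^*\rangle=-\frac{\varphi(x)}{(6-g(x))^2},\qquad
\varphi(x)=\sum_ix_i\,\partial_ig(x).
\]
The polynomial $\varphi$ is multi-affine, and $\varphi(U)=\sum_{i\in U}\big(g(U)-g(U\setminus\{i\})\big)$. It equals $0$ on the empty set, $1$ on singletons, $2$ or $6$ on pairs, $1$ on triples and $4$ on the full set. So $\varphi(x)>0$ for $x\ne0$, and no such profile satisfies the first-order condition. The profiles with $x=0$ maximize the common payoff. They are thus exactly the equilibria, and each is globally variationally stable.

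At $\{1,2\}$, every player strictly gains by changing her action, since $g$ falls from $4$ to $1$ or $3$. The same holds at $\{3,4\}$. Simultaneous policy improvement therefore alternates between these two profiles. None of the four controlling agents has an action that is greedy at both. So none can belong to the first nonempty layer, and there is no layering.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
(a) Let $0\ne\xi\in T_b$. The derivative $\partial_\xi D$ does not involve $b$. If it vanished at some $\pi_{-b}$, then $V_b(\cdot,\pi_{-b})$ would be affine along $\xi$, contrary to strict monotonicity. So the linear form $\xi\mapsto\partial_\xi D$ is injective at every profile, and $\dim T_b\le1$.

If $\dim T_b=1$, then $D^2\partial_\xi V_b$ does not involve $b$ either. It cannot vanish, since $V_b(\cdot,\pi_{-b})$ would then be constant. By Lemma \ref{lem:align}(a) and the connectedness of $\Pi$, the derivatives $\partial_\xi V_b$ and $\partial_\xi D$ have the same constant nonzero sign. Moving the agents to their preferred actions one at a time proves both claims.

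(b) Fix $b=(i,s)$ and $0\ne\xi\in T_b$. The quantity $\partial_\xi D(\bar\pi)$ is a polynomial in the kernel. To see that it is nonzero almost everywhere, it suffices to find one kernel where it is nonzero.

Consider kernels that depend only on the action of player $i$ and satisfy $P_{\bar\pi}=\mathbf 1\nu$. The matrix in \eqref{eq:D} is then the identity at $\bar\pi$. The derivatives of row $s$ of $P_\pi$ along a basis of $T_b$ can be prescribed as arbitrary small vectors with zero sum, and different rows can be prescribed independently. If the derivative along $\xi$ is $\delta$, then $\partial_\xi D(\bar\pi)=-\delta(s)$, which can be made nonzero. The second claim follows from Theorem \ref{thm:free}(b).

(c) Let $|A_i|\ge3$, and let $s,s',s''$ be distinct states. Put $b=(i,s)$ and $c=(i,s')$. Fix linearly independent $\xi_1,\xi_2\in T_b$ and $0\ne\eta\in T_c$. Consider the following polynomial in the kernel:
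\[
\Theta=\big(\partial_{\xi_1}D\;\partial_\eta\partial_{\xi_2}D-\partial_{\xi_2}D\;\partial_\eta\partial_{\xi_1}D\big)(\bar\pi).
\]
Take a kernel as in (b), with row derivatives $\delta_1,\delta_2,\delta'$ along $\xi_1,\xi_2,\eta$. At $\bar\pi$,
\[
\partial_{\xi_j}D=-\delta_j(s),\qquad
\partial_\eta\partial_{\xi_j}D=\delta_j(s)\delta'(s')-\delta_j(s')\delta'(s).
\]
For small $\theta>0$, the choice $\delta_1=\delta'=\theta(e_s-e_{s''})$ and $\delta_2=\theta(e_{s'}-e_{s''})$ gives $\Theta=\theta^3$. Thus $\Theta\ne0$ for almost every kernel.

For such a kernel, $b$ is controlling, and some $\xi$ in the span of $\xi_1,\xi_2$ satisfies \eqref{eq:witness} at $\bar\pi$. If $b$ were active in a monotone game with this kernel, Lemma \ref{lem:arrow} would give $b\to c$. The same lemma forbids this, because both agents belong to player $i$. Hence $b$ is indifferent. The exceptional null set does not depend on the rewards, and taking the union over the finitely many agents completes the proof.
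\end{proof}

\end{document}
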